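# Steep cutoffs and the rate of uniform-in-time propagation of chaos for the consensus-based minimax algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the consensus-based minimax algorithm with its noise multiplied by a cutoff $\phi$ supported in a ball of radius $R$. Bayraktar, Ding, Ekren and Zhou proved that its particles stay within mean-square distance $O(1/N)$ of synchronously coupled mean-field copies, uniformly in time. They require the drift $\lambda$ to exceed $\sigma^2$ by a temperature-dependent factor, and also $\lambda\gtrsim\sigma^2R^2\|\nabla\phi\|_\infty^2$. Keeping a requirement of the first kind, we determine how far the second can be relaxed. The relevant quantity is $S=\sigma^2R\|\nabla\phi\|_\infty/\lambda$. The rate $1/N$ holds if $S\le1/8$. It fails for some cutoff with $S\le2$ in a scalar bilinear game, at arbitrarily small noise. In the bilinear game it also fails for ordinary radial cutoffs with a thin boundary layer. For players with equal drift and noise parameters, in a fixed dimension $d\ge3$, the worst-case exponent of $1/N$ is of order $S^{-2}$ for large $S$. For the scalar bilinear game and even cutoffs that are positive inside the domain and equal to one near the origin, we find the exponent exactly.

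## 1. Introduction

A *saddle point* of a cost function $\mathcal E:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R$ is a pair $(x^*,y^*)$ with
$$\mathcal E(x^*,y)\le\mathcal E(x^*,y^*)\le\mathcal E(x,y^*)\qquad\text{for all }x,y.$$
To search for such a pair without derivatives or convexity, Huang, Qiu and Riedl [HQR24] adapted consensus-based optimization (CBO) [PTTM17, CCTT18] to two competing populations. We study the version analyzed in [BDEZ26]:
$$
\begin{aligned}
dX^k_t&=-\lambda_1(X^k_t-m^X_t)\,dt+\sigma_1\phi_1(X^k_t)\operatorname{diag}(X^k_t-m^X_t)\,dW^{X,k}_t,&&k\le N_1,\\
dY^k_t&=-\lambda_2(Y^k_t-m^Y_t)\,dt+\sigma_2\phi_2(Y^k_t)\operatorname{diag}(Y^k_t-m^Y_t)\,dW^{Y,k}_t,&&k\le N_2.
\end{aligned}\tag{1.1}
$$
The Brownian motions and initial positions are all independent, and the initial positions are identically distributed within each population. Writing $M^X_t,M^Y_t$ for the empirical means, the consensus points are
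$$
m^X_t=\frac{\sum_kX^k_te^{-\alpha\mathcal E(X^k_t,M^Y_t)}}{\sum_ke^{-\alpha\mathcal E(X^k_t,M^Y_t)}},\qquad
m^Y_t=\frac{\sum_kY^k_te^{\beta\mathcal E(M^X_t,Y^k_t)}}{\sum_ke^{\beta\mathcal E(M^X_t,Y^k_t)}}.
$$
The cutoffs $\phi_i$ confine the particles to balls of radius $R$. This device was used for CBO in [BEZ25].

### 1.1. Main problem and our contributions

Replacing the empirical measures by the laws of the particles gives the mean-field equations, with means $\bar M^X_t,\bar M^Y_t$ and consensus points $\bar m^X_t,\bar m^Y_t$. Let $\bar X^k,\bar Y^k$ solve them with the initial positions and Brownian motions of $X^k,Y^k$. This is the synchronous coupling [Szn91]. Put $N=N_1\wedge N_2$ and
$$
\mathcal D(t)=\frac1{N_1}\sum_k|X^k_t-\bar X^k_t|^2+\frac1{N_2}\sum_k|Y^k_t-\bar Y^k_t|^2,\qquad \mathcal D^*=\sup_{t\ge0}\mathbf E\,\mathcal D(t).
$$

Theorem 2.5 of [BDEZ26] gives $\mathcal D^*\le C/N$ under two hypotheses. The first asks $\lambda_i/\sigma_i^2$ to be exponentially large in $\alpha$ or $\beta$, and has a counterpart in the earlier result [GHKV25] for CBO. The second comes from the cutoff:
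$$\lambda_i>3\sigma_i^2\big(1+4R^2\|\nabla\phi_i\|_\infty^2\big).\tag{1.2}$$
One might expect (1.2) to be removable. The cutoff only lowers the noise, and it can be placed far from the point where the particles gather.

We show that it cannot be removed, and that its correct form is linear in the gradient. Define the *steepness*
$$S_i=\frac{\sigma_i^2R\|\nabla\phi_i\|_\infty}{\lambda_i}.$$
Under a hypothesis of the first kind (Condition 2.2), we prove the following.

- For every smooth cost, $\mathcal D^*\le C/N$ if $S_1,S_2\le1/8$. For arbitrary cutoffs a polynomial rate survives (Theorem 2.3).
- Take $\mathcal E(x,y)=x\cdot y$, with both populations uniform on a ball centered at the saddle point. For every $p\in(1,2]$, a radial cutoff of fixed profile whose boundary layer has relative width at most $c_0\sigma^2/\lambda$, with $c_0$ depending on $p$, gives $\mathcal D^*\ge cN^{-p/2}$ (Theorem 2.5).
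- For equal drift and noise parameters, in a fixed dimension $d\ge3$, the best exponent valid for all cutoffs of steepness at most $S$ is of order $S^{-2}$ as $S\to\infty$. In particular, no positive exponent works for all cutoffs (Corollary 2.6).
- In the scalar bilinear game, for a natural class of even cutoffs, the exponent is determined by a moment Lyapunov function (Theorem 2.7).

The lower bounds hold at arbitrarily small noise, although the rate is $1/N$ on every fixed time interval.

The reason is a competition between two exponentials. With probability about $e^{-c\lambda^2t/\sigma^2}$, the noise holds a particle for time $t$ in the region where $\phi$ varies. While it is there, its squared distance to its copy can grow in expectation at a rate of order $\sigma^2R^2\|\nabla\phi\|_\infty^2$. The ratio of these two rates is of order $S^2$. Hypothesis (1.2) compares the growth rate with $\lambda$, and so ignores how unlikely it is to stay.

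Among related results, [HW25] treats finite horizons for multiplayer games, and [BEZ25] bounds weak errors for CBO with a cutoff. The paper [HHK26] proves a uniform-in-time estimate for kinetic CBO and shows that its Monte Carlo rate cannot be improved. We know of no earlier example in which a cutoff makes the rate polynomially worse than the Monte Carlo rate.

Our upper bound follows the scheme of [GHKV25, BDEZ26]: center the particles as in [Mal01], use the decay of centered moments, and apply Grönwall's inequality with integrable coefficients. We add a weight of high order that accounts for the cost of staying away from consensus. Moment Lyapunov functions go back to [Arn84], and the role of their zeros in the separation of nearby trajectories to [BS88]. One construction uses the perturbed test function method of [PSV77].

### 1.2. Organization of this paper

Section 2 states the results. Section 3 states the key lemmata and deduces the theorems from them. Section 4 proves the lemmata.

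## 2. Main results

### 2.1. Notation and setting of the algorithm

Let $\mathbb B_i\subset\mathbb R^{d_i}$ be the closed ball of radius $R$ about the origin. The parameters $\lambda_i,\sigma_i,\alpha,\beta$ are positive.

**Condition 2.1.** Each $\phi_i$ is smooth, takes values in $[0,1]$, and vanishes outside $\mathbb B_i$. The initial laws are supported in $\mathbb B_1$ and $\mathbb B_2$. The cost $\mathcal E$ is $C^2$.

The particle and mean-field systems then have unique strong solutions, which stay in the balls [BDEZ26, Propositions 2.3 and 2.4]. Only the values of $\mathcal E$ on $\mathbb B_1\times\mathbb B_2$ matter, so the growth conditions of that paper can be arranged by changing $\mathcal E$ elsewhere.

Let $\Delta_{\mathcal E}$ be the largest oscillation of $\mathcal E$ on $\mathbb B_1\times\mathbb B_2$ in one variable while the other is held fixed.

**Condition 2.2.** $\lambda_1\ge7\sigma_1^2(1+e^{\alpha\Delta_{\mathcal E}})$ and $\lambda_2\ge7\sigma_2^2(1+e^{\beta\Delta_{\mathcal E}})$.

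In the notation of [BDEZ26], $\Delta_{\mathcal E}\le2C_{\mathcal E}(1+2R^2)$. Thus Condition 2.2 holds whenever the decay rate $\zeta$ in their Theorem 2.5 is positive.

Constants $C,c>0$ never depend on $t,N_1,N_2$. Unless stated otherwise, they may depend on all other data.

### 2.2. Propagation of chaos

**Theorem 2.3.** *Assume Conditions 2.1 and 2.2.*

1. *If $S_1,S_2\le1/8$, then $\mathcal D^*\le C/N$.*
2. *For arbitrary cutoffs, $\mathcal D^*\le C_\kappa N^{-\kappa}$ for every $0<\kappa<K_0/(K_0+K_1)$, where*
$$K_0=\min_i\frac{\lambda_i^2}{4\sigma_i^2},\qquad K_1=16R^2\max_i\sigma_i^2\|\nabla\phi_i\|_\infty^2.$$
*If $\lambda_1=\lambda_2$, $\sigma_1=\sigma_2$ and $S_1,S_2\le S$, this covers every $\kappa<1/(1+64S^2)$.*

Since $1+4x^2\ge4x$, hypothesis (1.2) implies $S_i<1/12$. Part 1 therefore covers all cutoffs allowed in [BDEZ26].

The lower bounds use a single test problem.

**Condition 2.4.** We have $d_1=d_2=d$, $R=\lambda_1=\lambda_2=1$, $\sigma_1=\sigma_2=\sigma$ and $\phi_1=\phi_2=\phi$, with $\phi$ as in Condition 2.1. The cost is $\mathcal E(x,y)=x\cdot y$, and both initial laws are uniform on $\{|x|\le1/2\}$. With $\gamma=\alpha\vee\beta$,
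$$15\sigma^2(1+e^{2\gamma})\le1.$$

This implies Condition 2.2 and $\sigma^2\le1/30$. It allows $\sigma$ to be arbitrarily small. The unique saddle point is $(0,0)$, and both mean-field consensus points stay there for all time. Indeed, solutions of
$$d\Xi_t=-\Xi_t\,dt+\sigma\phi(\Xi_t)\operatorname{diag}(\Xi_t)\,dW_t\tag{2.1}$$
with centered initial law remain centered, so they solve the mean-field equations.

Fix a smooth profile $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $1$ on $[1,\infty)$. For $0<\rho\le1/2$, the associated radial cutoff is
$$\phi^\rho(x)=\psi\big((1-|x|)/\rho\big).$$
Its steepness is $\sigma^2\|\psi'\|_\infty/\rho$.

**Theorem 2.5.** *Assume Condition 2.4. In each of the following cases, $\mathcal D^*\ge cN^{-p/2}$ for all large $N$.*

1. *We have $p\in(1,2]$ and $\phi=\phi^\rho$ with $\rho\le c_0\sigma^2$. Here $c_0>0$ depends only on $d,p,\psi$.*
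2. *We have $p\in(0,2]$, a number $S>0$ satisfies*
$$p(p+d-2)S^2\ge7d^3,\tag{2.2}$$
*and $\phi$ is a suitable cutoff of steepness at most $S$, equal to $1$ on $\{|x|\le1/2\}$.*

*More precisely, there is $r>0$ with the following property. At some deterministic time $t\le C\log N$, a given particle of the smaller population is at distance at least $r$ from its copy with probability at least $cN^{-p/2}$.*

**Corollary 2.6.**

1. *In dimension $d$, the constant $1/8$ in Theorem 2.3 cannot be replaced by $2d$. Some cutoff of steepness at most $2d$ gives $\mathcal D^*\ge cN^{-0.96}$ for large $N$.*
2. *Let $d\ge3$ and $S^2\ge7d^3/(2(d-2))$. Let $\kappa_d(S)$ be the supremum of those $\kappa$ for which $\mathcal D^*=O(N^{-\kappa})$ holds for every system that satisfies Conditions 2.1 and 2.2 with $d_1=d_2=d$, $\lambda_1=\lambda_2$, $\sigma_1=\sigma_2$ and $S_1,S_2\le S$. Then*
$$\frac1{1+64S^2}\le\kappa_d(S)\le\frac{7d^3}{2(d-2)S^2}.$$

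*Proof.* For part 1, take $p=1.92$ and $S=2d$ in (2.2). For part 2, take $p=7d^3/((d-2)S^2)$ in (2.2), and use Theorem 2.3 for the left inequality. ∎

Let $J_t$ be the derivative of the solution of (2.1) with respect to its initial point $x$, in the direction $v$. We write $\mathbf E_{x,v}$ for the corresponding expectation. When $d=1$, define
$$\Lambda(p)=\lim_{t\to\infty}\frac1t\log\sup_{|x|\le1}\mathbf E_{x,1}[J_t^p].$$
The limit exists by submultiplicativity. The function $\Lambda$ is finite and convex. Since $e^tJ_t$ is a positive martingale, $\Lambda(1)=-1$. Hence
$$p_*=\sup\{p\in[1,2]:\Lambda(p)<0\}\in(1,2].$$

**Theorem 2.7.** *Assume Condition 2.4 with $d=1$. Let $\phi$ be even, positive on $(-1,1)$, and equal to $1$ near $0$. Then*
$$\mathcal D^*=N^{-p_*/2+o(1)}\qquad\text{as }N\to\infty.$$

Together with Theorem 2.5(1), this shows that in dimension one the exponent for $\phi^\rho$ always exceeds $1/2$, and tends to $1/2$ as $\rho/\sigma^2\to0$.

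**Remark 2.8.**

1. The loss occurs at intermediate times. Under Condition 2.4 and for large $N$, Step 4 of Section 3.2 and Lemma 3.3 give
$$\mathbf E\mathcal D(t)\le C\min\{e^{K_1t}/N,\ e^{-t}+1/N\}.$$
For $p<2$, the time in Theorem 2.5 is therefore of order $\log N$.
2. The lower bounds concern the synchronous coupling, which is the quantity in [BDEZ26, Theorem 2.5]. We make no such claim for other couplings or for weak errors. In the test problem, the empirical means keep the Monte Carlo accuracy for every cutoff (Lemma 3.3).
3. For $d=2$ our bounds place the worst-case exponent between orders $S^{-2}$ and $S^{-1}$, and we do not close this gap. We also do not track the dependence of the constants in Theorem 2.3 on $\alpha,\beta$.

## 3. Strategies of the proof

### 3.1. Estimates on variance and consensus points

In this subsection and the next, we assume Conditions 2.1 and 2.2. We write the estimates for the $X$-population and drop its index; the same estimates hold for $Y$. Brackets $\langle\cdot\rangle$ denote the average over the particles of one population. The symbol $\varepsilon_t$ stands for a function $Ce^{-ct}$ that may change from line to line. Put
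$$\theta=\sigma^2/\lambda\le1/14,\qquad q=1/(2\theta)\ge7,\qquad\ell=\|\nabla\phi\|_\infty.$$

Let $Z^k=\bar X^k-\bar M$ and $\bar b=\bar m-\bar M$. Then $|Z^k|\le2R$ and
$$dZ^k=-\lambda Z^k\,dt+\sigma\phi(\bar X^k)\operatorname{diag}(Z^k-\bar b)\,dW^k.$$

**Lemma 3.1.** *We have $\mathbf E|Z^1_t|^2+|\bar b_t|^2\le\varepsilon_t$ and $\mathbf E|Z^1_t|^q\le Ce^{-\lambda^2t/(4\sigma^2)}$.*

We split the coupling error into a common part $u$ and individual parts $\zeta^k$. Define
$$\dot u=\lambda\eta,\quad u_0=0,\qquad\eta=m-\bar m-u,\qquad\zeta^k=X^k-\bar X^k-u.$$
Then $|u|\le2R$, and
$$
\begin{aligned}
d\zeta^k&=-\lambda\zeta^k\,dt+\sigma\operatorname{diag}(h^k)\,dW^k,\\
h^k&=\phi(X^k)(\zeta^k-\eta)+\big(\phi(X^k)-\phi(\bar X^k)\big)(Z^k-\bar b).
\end{aligned}
$$
In particular,
$$|h^k|\le(1+\ell|Z^k|)|\zeta^k|+|\eta|+\ell|Z^k||u|+\ell|\bar b||\zeta^k+u|.\tag{3.1}$$
Let $G_t$ be the sum over both populations of $|u_t|^2+\langle|\zeta_t|^2\rangle$, and put $g(t)=\mathbf EG_t+1/N$. The variable $G_t$ is bounded by a constant, and $\mathbf E\mathcal D(t)\le2g(t)$.

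**Lemma 3.2.**

1. *If $0\le F\le C$ is any random variable, then $\mathbf E[\langle|Z_t|^2\rangle F]\le\varepsilon_t(\mathbf EF+1/N)$.*
2. *We have $|\eta_t|\le e^{\alpha\Delta_{\mathcal E}/2}\langle|\zeta_t|^2\rangle^{1/2}+r_t$, where $\mathbf Er_t^2\le\varepsilon_tg(t)$.*

### 3.2. Proof of Theorem 2.3

Set
$$A_0=\mathbf E|u|^2,\qquad A_1=\mathbf E\langle|\zeta|^2\rangle,\qquad A_2=\mathbf E\langle|Z|^q|\zeta|^2\rangle.$$
All three vanish at time zero.

**Step 1 (Bounding $A_0$ and $A_1$).** By Lemma 3.2(2),
$$A_0'=2\lambda\mathbf E[u\cdot\eta]\le C\sqrt{A_0A_1}+\varepsilon_tg.\tag{3.2}$$
By (3.1) and Lemmata 3.1 and 3.2,
$$|h^k|\le|\zeta^k|+e^{\alpha\Delta_{\mathcal E}/2}\langle|\zeta|^2\rangle^{1/2}+\ell|Z^k||\zeta^k|+\tilde r^k,\qquad\mathbf E\langle\tilde r^2\rangle\le\varepsilon_tg.$$
Itô's formula and Condition 2.2 therefore give
$$A_1'\le-\tfrac{10}7\lambda A_1+4\sigma^2\ell^2\,\mathbf E\langle|Z|^2|\zeta|^2\rangle+\varepsilon_tg.$$
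Using first $4\sigma^2\ell^2|Z|^2\le\frac37\lambda+C|Z|^q$ and then $|Z|\le2R$, we obtain
$$A_1'\le-\lambda A_1+CA_2+\varepsilon_tg,\tag{3.3}$$
$$A_1'\le(K_1-\lambda)A_1+\varepsilon_tg.\tag{3.4}$$

**Step 2 (Bounding $A_2$).** Omitting the index $k$, the drift of $|Z|^q|\zeta|^2$ is at most
$$
\Big(-(q+2)\lambda|Z|^q+\tfrac12q^2\sigma^2|Z|^{q-2}|Z-\bar b|^2\Big)|\zeta|^2
+2q\sigma^2|Z|^{q-1}|Z-\bar b||\zeta||h|+\sigma^2|Z|^q|h|^2.
$$
Replacing $Z-\bar b$ by $Z$ costs at most $C|\bar b|(|\zeta|^2+|h|^2)$. After averaging and taking expectations, this is at most $\varepsilon_tg$.

Put $L_0=1+2R\ell$. By (3.1), $|h|\le L_0|\zeta|+\hat r$, where
$$\hat r=|\eta|+2R\ell|u|+\ell|\bar b||\zeta+u|.$$
Since $|Z|^q\le C|Z|^2$, Lemmata 3.1 and 3.2 give $\mathbf E\langle|Z|^q\hat r^2\rangle\le\varepsilon_tg$. By Young's inequality, for every $\epsilon>0$,
$$A_2'\le(c_*+\epsilon)A_2+\varepsilon_tg,$$
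where, with $S=\theta R\ell$,
$$
\begin{aligned}
c_*&=-(q+2)\lambda+\tfrac12q^2\sigma^2+2q\sigma^2L_0+\sigma^2L_0^2\\
&=\frac\lambda\theta\Big(-\frac38+2S+4S^2\Big)+\lambda(-1+\theta+4S).
\end{aligned}
$$
Both terms are negative when $S\le1/8$. In that case
$$A_2'\le-cA_2+\varepsilon_tg.\tag{3.5}$$

**Step 3 (Proof of part 1).** Choose $a>0$ so that $2a$ is smaller than $\lambda_1$, $\lambda_2$, the constant $c$ in (3.5), and the decay rates of the functions $\varepsilon_t$ above. For $L$ large, (3.3) and (3.5) give
$$\frac d{dt}\big[e^{2at}(A_1+LA_2)\big]\le\varepsilon_tg.$$
By (3.2),
$$A_0'\le Ce^{-at}(A_0+e^{2at}A_1)+\varepsilon_tg.$$
With $\sum$ denoting the sum over both populations, define
$$\Psi=\frac1N+\sum\big[A_0+e^{2at}(A_1+LA_2)\big].$$
Then $\Psi\ge g$, $\Psi'\le\varepsilon_t\Psi$ and $\Psi(0)=1/N$. Hence $g\le C/N$.

**Step 4 (Proof of part 2).** We may assume $K_1>0$. By (3.2), $A_0'\le K_1A_0+CA_1+\varepsilon_tg$. Together with (3.4), this shows that for large $L$ the function $\Psi_0=1/N+\sum(A_0+LA_1)$ satisfies $\Psi_0'\le(K_1+\varepsilon_t)\Psi_0$. Thus
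$$g(t)\le Ce^{K_1t}/N.$$
We have $A_2\le CA_1$ and $A_2\le C\mathbf E|Z^1|^q$. By Lemma 3.1, for $\kappa<K_0/(K_0+K_1)$,
$$A_2\le C\big(e^{K_1t}/N\big)^\kappa e^{-(1-\kappa)K_0t}\le\varepsilon_tN^{-\kappa}.$$
Insert this in (3.3). For small $a>0$, the function $\Psi_1=N^{-\kappa}+\sum(A_0+e^{2at}A_1)$ then satisfies $\Psi_1\ge g$ and $\Psi_1'\le\varepsilon_t\Psi_1$. Therefore $g\le CN^{-\kappa}$. ∎

### 3.3. Expansion along the mean-field flow

From now on we assume Condition 2.4. Let $(\mathcal F_t)$ be generated by the initial data and the Brownian motions. Write $V^X_t,V^Y_t$ for the empirical variances, and put
$$M_t=(M^X_t,M^Y_t),\qquad\mu_t=|M_t|+N^{-1/2},\qquad\delta_t=X^1_t-\bar X^1_t.$$
Exchanging the players only changes the sign of $\mathcal E$, which plays no role below. For the lower bounds we may therefore assume $N=N_1\le N_2$.

We use three standard facts about the smooth flow (2.1) on a fixed interval $[0,T]$; see [Kun90, Chapter 4].

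- For every real $a$, $\mathbf E_{x,v}\sup_{t\le T}|J_t|^a\le C|v|^a$ for $v\ne0$. The constant depends on $\phi$ only through an upper bound for $\|\nabla\phi\|_\infty$.
- The pair $(\Xi_T,J_T)$ is continuous in $(x,v)$ with values in $L^2$.
- We have $\|\Xi^{x+v}_T-\Xi^x_T-J_T\|_{L^2}\le C|v|^2$.

The first lemma controls the interaction for every cutoff.

**Lemma 3.3.** *We have $|m^X_t-M^X_t|\le C|M^Y_t|$ and $\mathbf EV^X_t\le e^{-t}$, and likewise with the players exchanged. For large $N$,*
$$\mathbf E\Big[\sup_{s\ge t}|M_s|^2\,\Big|\,\mathcal F_t\Big]\le C\mu_t^2.$$

Let $\hat X$ solve (2.1) after time $t$, driven by $W^{X,1}$ and started from $X^1_t$. The coefficients of the equations for $X^1$ and $\hat X$ differ by at most $C|m^X|$. Lemma 3.3 and Grönwall's inequality give
$$\mathbf E\big[|X^1_{t+s}-\hat X_{t+s}|^2\mid\mathcal F_t\big]\le C_T\mu_t^2,\qquad0\le s\le T.\tag{3.6}$$

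The *plateau* of $\phi$ is the largest open ball about the origin on which $\phi=1$. The next lemma produces a discrepancy that is much larger than the fluctuations of the means.

**Lemma 3.4.** *Let $x_0$ lie in the plateau, let $|v_0|=1$, and let $\epsilon,A>0$. There are $\tau,c>0$ such that, for all large $N$, the event*
$$\Big\{|\bar X^1_\tau-x_0|\le\epsilon,\quad\Big|\frac{\delta_\tau}{|\delta_\tau|}-v_0\Big|\le\epsilon,\quad|\delta_\tau|\ge A\mu_\tau\Big\}$$
*has probability at least $c$.*

**Definition 3.5.** A cutoff is *$p$-expanding* if there are $T>0$ and an open set $\Gamma\subset\{|x|<1\}\times(\mathbb R^d\setminus\{0\})$ with the following properties. The set $\Gamma$ is invariant under positive scaling of the second variable. It contains a point $(x_0,v_0)$ with $x_0$ in the plateau. Finally,
$$\mathbf E_{x,v}\big[|J_T|^p;\ (\Xi_T,J_T)\in\Gamma\big]>4\qquad\text{for all }(x,v)\in\overline\Gamma\text{ with }|v|=1.$$

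**Lemma 3.6.** *For $p\in(1,2]$ there is $c_0(d,p,\psi)>0$ such that $\phi^\rho$ is $p$-expanding whenever $\rho\le c_0\sigma^2$.*

**Lemma 3.7.** *If $p\in(0,2]$ and $S>0$ satisfy (2.2), there is a $p$-expanding cutoff of steepness at most $S$ that equals $1$ on $\{|x|\le1/2\}$.*

**Lemma 3.8.** *In the setting of Theorem 2.7, if $p\in(1,2]$ and $\Lambda(p)>0$, then $\phi$ is $p$-expanding.*

### 3.4. Proof of Theorems 2.5 and 2.7

By exchangeability, $\mathbf E\mathcal D(t)\ge\mathbf E|\delta_t|^2$. Theorem 2.5 thus follows from Lemmata 3.6 and 3.7 and the next proposition.

**Proposition 3.9.** *Let $\phi$ be $p$-expanding for some $p\in(0,2]$. There are $r,c,C>0$ such that, for all large $N$, some $t\le C\log N$ satisfies $\mathbf P(|\delta_t|\ge r)\ge cN^{-p/2}$.*

*Proof.* **Step 1 (A continuous test function).** Normalize $|v_0|=1$. The continuous functions
$$H_j(x,v)=|v|^p\min\big\{1,\ j\operatorname{dist}((x,v/|v|),\Gamma^c)\big\},\qquad H_j(x,0)=0,$$
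increase to $|v|^p\mathbf 1_\Gamma$. The functions $\mathbf E_{x,v}H_j(\Xi_T,J_T)$ are continuous, and $\overline\Gamma\cap\{|v|=1\}$ is compact. Hence some $H=H_j$ satisfies
$$\mathbf E_{x,v}H(\Xi_T,J_T)\ge4|v|^p\qquad\text{whenever }H(x,v)>0.\tag{3.7}$$
Also $0\le H\le|v|^p$ and $H(x_0,v_0)>0$. Uniform continuity and homogeneity give, for each $\epsilon>0$,
$$|H(x,v)-H(x,v')|\le\epsilon|v|^p+C_\epsilon|v-v'|^p.\tag{3.8}$$

**Step 2 (One period).** Put $H_t=H(\bar X^1_t,\delta_t)$, so that $0\le H_t\le4$. Let $J$ be the derivative process along $\bar X^1$, started from $\delta_t$ at time $t$. By (3.6), the quadratic remainder estimate, and $p\le2$,
$$\mathbf E\big[|\delta_{t+T}-J_{t+T}|^p\mid\mathcal F_t\big]\le C\big(\mu_t^p+|\delta_t|^{2p}\big).$$
On $\{H_t>0\}$, (3.7) and (3.8) therefore yield
$$\mathbf E[H_{t+T}\mid\mathcal F_t]\ge\big(4-C\epsilon-C'_\epsilon|\delta_t|^p\big)|\delta_t|^p-C'_\epsilon\mu_t^p.$$
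Choose $\epsilon$ and then $r$ small. We obtain
$$\mathbf E[H_{t+T}\mid\mathcal F_t]\ge2H_t-C_1\mu_t^p-C_1\mathbf 1_{\{|\delta_t|\ge r\}},\tag{3.9}$$
which is trivially true also on $\{H_t=0\}$.

**Step 3 (Iteration).** By Lemma 3.3 there is $C_2$ such that
$$C_1\mathbf E[\mu_t^p\mid\mathcal F_s]\le C_2\mu_s^p\qquad\text{for all }t\ge s.$$
Apply Lemma 3.4 with $\epsilon$ small and $A$ large. This gives a time $\tau$ and an event $E\in\mathcal F_\tau$ with $\mathbf P(E)\ge c$, on which $H_\tau\ge3C_2\mu_\tau^p$. Set
$$a_n=\mathbf E[H_{\tau+nT};E],\qquad b=C_2\mathbf E[\mu_\tau^p;E]\ge cN^{-p/2}.$$
Then $a_0\ge3b$.

Suppose that $C_1\mathbf P(|\delta_{\tau+nT}|\ge r)\le b$ for all $n<n_0$. By (3.9), $a_{n+1}\ge2a_n-2b$ for these $n$, so $a_{n_0}-2b\ge2^{n_0}b$. Since $a_{n_0}\le4$, this is impossible when $n_0$ is a large enough multiple of $\log N$. ∎

*Proof of Theorem 2.7.* Let $1\le p<p_*$. By convexity $\Lambda(p)<0$, so some $T$ satisfies $\sup_{|x|\le1}\mathbf E_{x,1}J_T^p\le2^{-p}$. Integrate the derivative along the segment from $\bar X^1_t$ to $X^1_t$. Minkowski's inequality gives
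$$\|\hat X_{t+T}-\bar X^1_{t+T}\|_{L^p}\le\tfrac12\|\delta_t\|_{L^p}.$$
Since $\mathbf E|M_0|^2\le C/N$, Lemma 3.3 and (3.6) show that
$$\|\delta_{t+T}\|_{L^p}\le\tfrac12\|\delta_t\|_{L^p}+CN^{-1/2}.$$
They also show that $\|\delta_t\|_{L^p}\le CN^{-1/2}$ for $t\le T$. Hence $\mathbf E|\delta_t|^2\le2\mathbf E|\delta_t|^p\le CN^{-p/2}$ for all $t$. This argument does not use $N_1\le N_2$, so it applies to both populations. The upper bound follows.

If $p_*=2$, Lemma 3.4 gives $\mathcal D^*\ge c/N$. If $p_*<2$, then $\Lambda(p_*)=0$, and convexity gives $\Lambda(p)>0$ for $p\in(p_*,2]$. Lemma 3.8 and Proposition 3.9 then give $\mathcal D^*\ge cN^{-p/2}$ for each such $p$. ∎

## 4. Proof of auxiliary results

### 4.1. Lemmata on variance and consensus points

*Proof of Lemma 3.1.* The normalized Gibbs weight is at most $e^{\alpha\Delta_{\mathcal E}}$. Jensen's inequality gives $|\bar b|^2\le e^{\alpha\Delta_{\mathcal E}}\mathbf E|Z|^2$. Therefore
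$$\frac d{dt}\mathbf E|Z|^2\le-2\lambda\mathbf E|Z|^2+\sigma^2\big(\mathbf E|Z|^2+|\bar b|^2\big)\le-\tfrac{13}7\lambda\,\mathbf E|Z|^2.$$
This proves the first claim, with $|\bar b_t|^2\le Ce^{-13\lambda t/7}$.

Next, $q\sigma^2=\lambda/2$ and $|Z-\bar b|^2\le2|Z|^2+2|\bar b|^2$. Itô's formula gives
$$\frac d{dt}\mathbf E|Z|^q\le-\frac{q\lambda}2\mathbf E|Z|^q+\frac{q\lambda}2|\bar b|^2\big(\mathbf E|Z|^q\big)^{1-2/q}.$$
Thus $f=(\mathbf E|Z|^q)^{2/q}$ satisfies $f'\le-\lambda f+\lambda|\bar b|^2$ wherever it is positive, and so $f\le Ce^{-\lambda t}$. Since $q\lambda/2=\lambda^2/(4\sigma^2)$, the second claim follows. ∎

*Proof of Lemma 3.2.* Put $U=\langle|Z_t|^2\rangle$ and $a=\mathbf EU\le\varepsilon_t$. We may assume $a>0$. Independence gives $\operatorname{Var}U\le4R^2a/N$. Moreover,
$$U\le a+\sqrt a+(U-a)^2/\sqrt a.$$
Multiplying by $F$ and taking expectations proves part 1.

For part 2, take weights
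$$\pi^k\propto e^{-\alpha\mathcal E(X^k,M^Y)},\qquad\bar\pi^k\propto e^{-\alpha\mathcal E(\bar X^k,\bar M^Y)},\qquad\langle\pi\rangle=\langle\bar\pi\rangle=1.$$
Then
$$\eta=\langle\pi\zeta\rangle+\langle(\pi-\bar\pi)Z\rangle+\langle\bar\pi(\bar X-\bar m)\rangle.$$
By Jensen's inequality, the first term has norm at most $e^{\alpha\Delta_{\mathcal E}/2}\langle|\zeta|^2\rangle^{1/2}$.

The unnormalized weights are Lipschitz and bounded below on the balls, and $M^Y-\bar M^Y=u^Y+\langle\zeta^Y\rangle+\langle Z^Y\rangle$. Hence
$$|\langle(\pi-\bar\pi)Z\rangle|^2\le C\langle|Z|^2\rangle\big(G_t+|\langle Z^Y\rangle|^2\big).$$
By part 1 and $\mathbf E|\langle Z^Y\rangle|^2\le C/N$, this has expectation at most $\varepsilon_tg$.

The third term is bounded by a constant times the norm of the average of the vectors $e^{-\alpha\mathcal E(\bar X^k,\bar M^Y)}(Z^k-\bar b)$. These are independent and centered, so its second moment is at most $\varepsilon_t/N$ by Lemma 3.1. ∎

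*Proof of Lemma 3.3.* Tilt an empirical measure on the unit ball by $e^{\xi\cdot x}$, with $|\xi|\le\gamma$. The tilted density is at most $e^{2\gamma}$, and the derivative of the tilted mean in $\xi$ is the tilted covariance. Consequently,
$$|m^X-M^X|\le\gamma e^{2\gamma}V^X|M^Y|,\qquad|m^X-M^X|^2\le e^{2\gamma}V^X.\tag{4.1}$$
Since $V^X\le1$, the first claim follows. Also $\langle|X-m^X|^2\rangle\le(1+e^{2\gamma})V^X$. Itô's formula now gives
$$dV^X\le-V^Xdt+dL,$$
where
$$dL=\frac{2\sigma}{N_1}\sum_k\phi(X^k)(X^k-M^X)^\top\operatorname{diag}(X^k-m^X)\,dW^{X,k}.$$
In particular $\mathbf EV^X_t\le e^{-t}$. The quadratic variation satisfies $d[L]\le16\sigma^2V^Xdt/N\le V^Xdt/N$.

By the Markov property, it suffices to prove the last claim at $t=0$, for an arbitrary deterministic configuration. Put $I^X_t=\int_0^tV^X_s\,ds$, so that $I^X_t\le1+L_t$. For $0<a\le N/2$,
$$2aL_t-2a^2[L]_t\ge aI^X_t-2a.$$
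The exponential of the left side is a supermartingale, so $\mathbf Ee^{aI^X_\infty}\le e^{2a}$. The same holds for $Y$. Put $I=I^X_\infty+I^Y_\infty$.

The drift of $M^X$ is $m^X-M^X$, and similarly for $M^Y$. The martingale part $P$ of $M$ has total quadratic variation at most $I/N$. By (4.1) and Grönwall's inequality,
$$\sup_s|M_s|\le\Big(|M_0|+\sup_s|P_s|\Big)e^{CI}.$$
The Burkholder–Davis–Gundy inequality gives $\mathbf E\sup_s|P_s|^4\le CN^{-2}$. For large $N$, the Cauchy–Schwarz inequality and the exponential moments of $I$ complete the proof. ∎

*Proof of Lemma 3.4.* Fix $L>A+2$. For small $\tau>0$, let
$$E_0=\big\{|X^1_0-x_0/L|\le\tau,\quad|\sqrt NM^X_0+v_0/\tau|\le1,\quad|\sqrt NM^Y_0|\le1\big\}.$$
The point $x_0/L$ is interior to the support of the initial law. Apply the central limit theorem to $X^2_0,\dots,X^N_0$, and Chebyshev's inequality to $M^Y_0$. This gives $\mathbf P(E_0)\ge c_\tau>0$ for large $N$.

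Let $\mathbf 1=(1,\dots,1)$. Starting from $\mathbf P(\cdot\mid E_0)$, use Girsanov's theorem to define a measure $\mathbf Q$ under which
$$W^{X,1}_t-\frac{t\log L}{\sigma\tau}\mathbf 1$$
is a Brownian motion on $[0,\tau]$. The other Brownian motions are unchanged. For $s\in[0,1]$, put
$$\tilde x_s=\bar X^1_{\tau s},\qquad(\tilde\delta_s,\tilde M_s,\tilde m_s)=\tau\sqrt N\,(\delta_{\tau s},M_{\tau s},m^X_{\tau s}).$$

We have $|\tilde M_0-(-v_0,0)|\le2\tau$. Under $\mathbf Q$, the drift of $\tilde M$ is bounded by $C\tau(|\tilde M|+N^{-1/2})$, and its martingale part has variance at most $C\tau^3$. Hence $\tilde M\to(-v_0,0)$ as $\tau\to0$, in $L^2(\mathbf Q;C[0,1])$ and uniformly in $N$. Since $|m^X-M^X|\le C|M^Y|$, also $\tilde m\to-v_0$ in the same sense.

Until $X^1$ or $\bar X^1$ leaves the plateau, we have
$$
\begin{aligned}
d\tilde x&=(\log L-\tau)\tilde x\,ds+\sigma\sqrt\tau\operatorname{diag}(\tilde x)\,d\tilde W,\\
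d\tilde\delta&=(\log L-\tau)(\tilde\delta-\tilde m)\,ds+\sigma\sqrt\tau\operatorname{diag}(\tilde\delta-\tilde m)\,d\tilde W,
\end{aligned}
$$
for a $\mathbf Q$-Brownian motion $\tilde W$. As $\tau\to0$, the solutions of these linear equations converge to
$$s\mapsto L^{s-1}x_0\qquad\text{and}\qquad s\mapsto(L^s-1)v_0,$$
in the same sense as above. The first path is a compact subset of the plateau, and $X^1-\bar X^1=\tilde\delta/(\tau\sqrt N)$. So for small fixed $\tau$ and large $N$, neither particle leaves the plateau, with $\mathbf Q$-probability close to one.

Finally, $\tau\sqrt N\mu_\tau=|\tilde M_1|+\tau$ is close to $1$, while $|\tilde\delta_1|$ is close to $L-1>A+1$. Thus the event $E$ of the lemma has $\mathbf Q(E)\ge1/2$. By the Cauchy–Schwarz inequality,
$$\mathbf P(E)\ge\tfrac14c_\tau\exp\big(-d(\log L)^2/(\sigma^2\tau)\big).\qquad∎$$

### 4.2. Lemmata on expansion

We use the following consequence of the support theorem [SV72]. A diffusion with smooth coefficients, started in a connected open set where it is nondegenerate, lies in any given nonempty open subset at time $1$ with positive probability.

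*Proof of Lemma 3.6.* **Step 1 (A half-line model).** Let
$$dU=\psi(U)\,dB^0,\qquad da=\psi'(U)a\,dB^0,\qquad a_0=1,$$
where $B^0$ is a scalar Brownian motion. The drift of $a^pf(U)$ is $a^p\mathcal Af(U)$, where on $(0,\infty)$
$$\mathcal Af=\tfrac12\psi^{2-2p}(\psi^{2p}f')'+\tfrac12p(p-1)\psi'^2f.$$
This operator is symmetric in $L^2(\psi^{2p-2}du)$, with quadratic form
$$\frac12\int\Big(p(p-1)\psi^{2p-2}\psi'^2f^2-\psi^{2p}f'^2\Big)du.$$

Take $I=(\iota,2/\iota)$, and test with the piecewise linear function that equals $1$ on $[2\iota,1/\iota]$ and vanishes at the endpoints of $I$. Since $\psi(u)\le Cu$, the negative part is $O(\iota^{2p-1}+\iota)$. The positive part tends to a positive number as $\iota\to0$, because $p>1$.

Fix $\iota<1/2$ so small that the form is positive. The top Dirichlet eigenvalue $\omega$ of $\mathcal A$ on $I$ is then positive. Let $f$ be its eigenfunction, normalized by $0<f\le1$ in $I$ and extended by zero. Itô's formula up to the exit time from $I$ gives
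$$\mathbf E_u[a_t^pf(U_t)]\ge e^{\omega t}f(u).$$
The function $\mathbf E_u[a_1^pf(U_1)]$ is continuous and positive on $\overline I$. By the Markov property, some $T_0$ satisfies $\mathbf E_u[a_{T_0}^p;U_{T_0}\in I]\ge16$ on $\overline I$. Since $p\le2$,
$$\mathbf E_u\big[a_{T_0}^p;\ U_{T_0}\in I,\ a_{T_0}\ge2\big]\ge12,\qquad u\in\overline I.\tag{4.2}$$

**Step 2 (A half-space model).** Let $n=\mathbf 1/\sqrt d$, and consider in $\mathbb R^d$ the equation
$$dz=\psi(-n\cdot z)\,dB,\tag{4.3}$$
with derivative process $J$ started from $v$. With $B^0=-n\cdot B$, we have $U=-n\cdot z$ and $n\cdot J_t=a_t\,n\cdot v$. The components orthogonal to $n$ satisfy
$$dz^\perp=\psi(U)\,dB^\perp,\qquad dJ^\perp=-\psi'(U)(n\cdot J)\,dB^\perp.$$
Define
$$\Gamma_A=\{(z,v):\ -n\cdot z\in I,\ |z^\perp|<A,\ |v^\perp|<A|n\cdot v|\},$$
and start in $\overline\Gamma_A$ with $|n\cdot v|=1$.

Given $B^0$, the increment $z^\perp_{T_0}-z^\perp_0$ is a centered isotropic Gaussian in $n^\perp$, with coordinate variance in $(0,T_0]$. For large $A$, it follows that $\mathbf P(|z^\perp_{T_0}|<A\mid B^0)\ge1/3$, uniformly in the starting point.

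The cone condition $|J^\perp_{T_0}|<A|n\cdot J_{T_0}|$ holds if $a_{T_0}\ge2$ and $|J^\perp_{T_0}-v^\perp|<A$. Moment bounds show that
$$\mathbf E\big[a_{T_0}^p;\ |J^\perp_{T_0}-v^\perp|\ge A\big]\le1$$
for large $A$, again uniformly. Fix such an $A$. By (4.2),
$$\mathbf E\big[|n\cdot J_{T_0}|^p;\ (z_{T_0},J_{T_0})\in\Gamma_A\big]\ge3.\tag{4.4}$$
When $d=1$, the orthogonal components are absent and (4.4) follows directly from (4.2).

**Step 3 (Rescaling the boundary layer).** In (2.1) with $\phi=\phi^\rho$, put $\Xi=n+\rho z$ and $t=d\rho^2s/\sigma^2$. Then
$$dz=-\frac{d\rho}{\sigma^2}(n+\rho z)\,ds+\phi^\rho(n+\rho z)\operatorname{diag}(\mathbf 1+\sqrt d\,\rho z)\,dB.$$
As $\rho/\sigma^2\to0$, also $\rho\to0$. The coefficients then converge to those of (4.3) in $C^1_{\rm loc}$, with uniformly bounded first derivatives. Hence $(z_{T_0},J_{T_0})$ converges in probability along any convergent sequence of initial data.

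The set $\Gamma_A$ is open, and $\overline\Gamma_A\cap\{|n\cdot v|=1\}$ is compact. By Fatou's lemma, (4.4) holds for the rescaled process with $2$ in place of $3$, provided $\rho/\sigma^2\le c_0(d,p,\psi)$. The Markov property and homogeneity give, on $\overline\Gamma_A$,
$$\mathbf E\big[|J_{jT_0}|^p;\ (z_{jT_0},J_{jT_0})\in\Gamma_A\big]\ge2^j(1+A)^{-p}|v|^p.$$
Take $j$ large and $\Gamma=\{(n+\rho z,v):(z,v)\in\Gamma_A\}$. After decreasing $c_0$, this set lies over the open unit ball. It contains $((1-2\rho)n,n)$, whose first component is in the plateau. ∎

*Proof of Lemma 3.7.* **Step 1 (Construction).** Write $\theta=\sigma^2\le1/30$. Since $p(p+d-2)\le2d$, (2.2) gives $S^2\ge3.5$, and so $S/\theta>56$. Choose a radial cutoff $\phi^0$ that equals $1$ on $\{|x|\le0.98\}$, is positive in the open unit ball, and has $\|\nabla\phi^0\|_\infty\le55$.

On the positive orthant use the coordinates $y_i=\log(\sqrt d\,x_i)$. Let
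$$Q=(\log0.7,\ \log0.7+0.3)^d.$$
Since $0.7e^{0.3}<0.95$, there is a smooth $\chi$ with values in $[0,1]$ that equals $1$ near $\overline Q$ and is supported where all $\sqrt d\,x_i\in(0.695,0.97)$. For a large integer $n$, define
$$\phi=\phi^0-\chi(y)\,\frac\ell n\sum_{i=1}^d(1+\sin ny_i),\qquad\ell=\frac{0.69\,S}{d\,\theta}.$$
On the support of $\chi$ we have $\phi^0=1$ and $|\nabla_x\phi|\le\ell d/0.695+O(1/n)$. So for large $n$, $\phi$ is a cutoff of steepness at most $S$, and it equals $1$ on $\{|x|\le1/2\}$.

**Step 2 (Averaging).** Put $j_i=J_i/\Xi_i$. In the positive orthant,
$$dy=-\big(1+\tfrac\theta2\phi^2\big)\mathbf 1\,dt+\sigma\phi\,dW,\qquad dj=(\nabla_y\phi\cdot j)\big(-\theta\phi\mathbf 1\,dt+\sigma\,dW\big).$$
Let $\mathcal L_n$ be the generator of $(y,j)$. On $Q$,
$$\phi=1+O(1/n),\qquad\nabla_y\phi\cdot j=-\ell\sum_ij_i\cos ny_i.$$
Averaging the trigonometric terms in $\mathcal L_n$ gives
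$$\bar{\mathcal L}=-\big(1+\tfrac\theta2\big)\mathbf 1\cdot\nabla_y+\frac\theta2\Delta_y+\frac{\theta\ell^2}4|j|^2\Delta_j.$$

Let $\omega=(1+\theta/2)/\theta$, and define
$$f(y)=\mathbf 1_Q(y)\prod_ie^{\omega y_i}\sin^4\frac{\pi(y_i-\log0.7)}{0.3},\qquad F(y,j)=f(y)|j|^p.$$
The function $f$ is $C^3$. We have $(\sin^4)''\ge-4\sin^4$ and $\Delta_j|j|^p=p(p+d-2)|j|^{p-2}$. Hence $\bar{\mathcal L}F\ge\nu F$, with
$$\nu=\frac{\theta\ell^2}4p(p+d-2)-\frac{d\theta}2\Big(\omega^2+\frac{4\pi^2}{0.09}\Big).$$
By (2.2) and $\theta\le1/30$,
$$\frac{4\theta\nu}d\ge7(0.69)^2-2\Big[\Big(1+\frac1{60}\Big)^2+\frac{4\pi^2}{81}\Big]>0.$$

Expanding products of cosines, we can write
$$\mathcal L_nF=\bar{\mathcal L}F+\sum_\xi\cos(n\xi\cdot y)F_\xi+O(|j|^p/n).$$
The sum runs over finitely many nonzero integer vectors $\xi$. Each $F_\xi$ is independent of $n$, is $p$-homogeneous in $j$, and vanishes for $y\notin Q$. It involves only $f$ and $\nabla f$, so it is $C^2$ for $j\ne0$. Set
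$$F^n=F+\sum_\xi\frac2{\theta n^2|\xi|^2}\cos(n\xi\cdot y)F_\xi.$$
The term $\frac\theta2\phi^2\Delta_y$, acting on the cosines, cancels the oscillating sum up to $O(|j|^p/n)$. All other new terms are $O(|j|^p/n)$. Therefore
$$\mathcal L_nF^n\ge\nu F^n-\frac Cn|j|^p\,\mathbf 1_Q(y).$$

Regard $F$ and $F^n$ as functions of $(x,v)$, extended by zero. On $Q$, the norms $|j|$ and $|v|$ are comparable. The moments of $J$ are bounded uniformly in $n$, so Itô's formula gives
$$\mathbf E_{x,v}F(\Xi_t,J_t)\ge e^{\nu t}F(x,v)-C_t|v|^p/n,\tag{4.5}$$
with $C_t$ independent of $n$.

**Step 3 (A uniform lower bound).** Let $O=(0.4/\sqrt d,\ 0.98/\sqrt d)^d$. This box meets the plateau, and $F(x,v)\le C|v|^p\mathbf 1_O(x)$. Regarding $f$ as a function of $x$, the Cauchy–Schwarz inequality gives
$$\mathbf E_{x,v}\big[f(\Xi_1)|J_1|^p\big]\ge\frac{\big(\mathbf E_x\sqrt{f(\Xi_1)}\big)^2}{\mathbf E_{x,v}|J_1|^{-p}}.$$
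For $|v|=1$, the denominator is bounded uniformly in $n$.

As $n\to\infty$, $\phi\to\phi^0$ uniformly. Thus $\Xi_1$ converges in $L^2$, uniformly in $x$, to the solution with cutoff $\phi^0$. That diffusion is nondegenerate on the intersection of the open unit ball and the open positive orthant, which contains $\overline O$. Its expectation of $\sqrt f$ at time $1$ is therefore continuous and positive on $\overline O$.

It follows that $\mathbf E_{x,v}F(\Xi_1,J_1)\ge c_1>0$ for all $x\in\overline O$, $|v|=1$ and large $n$, with $c_1$ independent of $n$. By (4.5) and the Markov property,
$$\mathbf E_{x,v}F(\Xi_{t+1},J_{t+1})\ge c_1e^{\nu t}-C_t'/n.$$
Choose $t$ large and then $n$ large. Definition 3.5 holds with $T=t+1$ and $\Gamma=O\times(\mathbb R^d\setminus\{0\})$. ∎

*Proof of Lemma 3.8.* Put $s(x)=\sigma x\phi(x)$. The drift of $J^p$ is $c_p(\Xi)J^p$, where
$$c_p=-p+\tfrac12p(p-1)s'^2.$$
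This is negative near $0$, where $s'=\sigma$, and near $1$, since $s'(1)=0$. Choose an open interval $I$ that meets the plateau, with $\overline I\subset(0,1)$ and $c_p\le0$ on $[0,1]\setminus I$. Take a smooth $f$ with values in $[0,1]$, equal to $1$ on $I$ and supported in an open interval $I'$ with $\overline{I'}\subset(0,1)$. Define
$$h(t,x)=\mathbf E_{x,1}[J_t^pf(\Xi_t)].$$

Suppose that $h$ is bounded on $[0,\infty)\times\overline I$. The interval $[0,1]$ is invariant under (2.1), so for $x\in\overline I$,
$$\mathbf E_{x,1}J_t^p\le1+C\int_0^th(t',x)\,dt'\le1+Ct.$$
From any other point of $[0,1]$, the process $J^p$ is a supermartingale until $\Xi$ hits $\overline I$. The strong Markov property gives the same bound there, and evenness extends it to $[-1,0]$. This contradicts $\Lambda(p)>0$. Hence $h$ is unbounded on $[0,\infty)\times\overline I$.

The function $h$ is a smooth nonnegative solution of
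$$\partial_th=\tfrac12s^2\partial_x^2h+(-x+pss')\partial_xh+c_ph,$$
and $s>0$ on $(0,1)$. The parabolic Harnack inequality [Eva10, Section 7.1.4] gives
$$\sup_{\overline{I'}}h(t,\cdot)\le C\inf_{\overline{I'}}h(t+1,\cdot),\qquad t\ge1,$$
with $C$ independent of $t$. Since $h$ is bounded on bounded time intervals, some $T$ satisfies $h(T,\cdot)>4$ on $\overline{I'}$. Definition 3.5 holds with $\Gamma=I'\times(\mathbb R\setminus\{0\})$. ∎
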